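# On PAC Learning from Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether Vapnik–Chervonenkis theory survives when the examples form a stationary strongly mixing ($\alpha$-mixing) process. It has been known since the early 1990s that it survives under the more restrictive $\beta$-mixing condition. Adams and Nobel later proved a uniform law of large numbers, without a rate, for every VC class and every ergodic process. We show that the quantitative theory fails under strong mixing, for every positive mixing rate, however fast. First, a class of VC dimension at most 2 admits arbitrarily slow uniform convergence. Second, for a class of VC dimension at most 6, no learner beats random guessing in the worst case, at any sample size and with noiseless labels. Third, we determine what remains possible. For every regular subexponential rate $a$, the sample size $n$ needed to learn $2^d$ hypotheses, or a class of VC dimension $d$ under a known marginal, is given by
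$$\sum_{m\le n}\frac{\max\{1,\log(1/a(m))\}}{m}\asymp d .$$
For polynomial mixing this is $n=\exp(\Theta(\sqrt d))$, whereas $O(d)$ examples suffice under $\beta$-mixing at any rate.

## 1 Introduction

Statistical learning rests on the principle that a simple hypothesis which fits the past will predict the future. For independent examples, "simple" has an exact meaning. A class is learnable, and its empirical errors converge uniformly, precisely when its VC dimension $d$ is finite, and then order $d$ examples suffice [VC71, BEHW89]. Text, sensor readings and trajectories are not independent, however. It is therefore important to know how much of this theory holds when distant examples are only approximately independent.

**Learning from Mixing Data.** Let $(Z_t)_{t\in\mathbb Z}$ be a stationary sequence of examples. There are two standard ways to compare the joint law of the past $(Z_t)_{t\le0}$ and the future $(Z_t)_{t\ge m}$ with the product of their laws.

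▷ **Strong mixing** [Ros56] uses the largest discrepancy $\alpha(m)$ on an intersection of a past event with a future event.

▷ **$\beta$-mixing** uses the total variation distance $\beta(m)$, which is at least $\alpha(m)$.

Under $\beta$-mixing, well-separated examples can be coupled with independent ones, and the classical theory carries over [ND93, Yu94, AY94, KV02]. For a class of VC dimension $d$ and any $m\le n$, coupling bounds the expected uniform deviation by
$$O\big(\sqrt{dm/n}\big)+\beta(m).\tag{1}$$
So at fixed accuracy $O(d)$ examples suffice, whatever the mixing rate.

Strong mixing is the weaker assumption and a standard one in time series analysis, but it provides no such coupling. Adams and Nobel [AN10] showed that uniform convergence over a VC class still takes place, since it does for every ergodic process. Their theorem gives no rate. The known rates require extra structure, such as small brackets, small covers in the supremum norm, or a known marginal [AP94, MM96, Vid05, HS14]. Learning theory has accordingly treated $\beta$-mixing as the right assumption [Vid03, MR08].

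**Our Main Questions.** To our knowledge, it has remained open whether this preference reflects a real obstruction or only a limitation of the coupling method.

▷ **Q1.** *Do the VC dimension and the strong mixing rate determine a rate of uniform convergence?*

A learner need not rely on uniform convergence, so a negative answer would leave the main question standing.

▷ **Q2.** *Is every VC class PAC learnable from strongly mixing data, at least if the mixing is fast enough?*

Even finite classes are not understood. Under polynomial mixing, the available tail bounds for one hypothesis decay polynomially [Rio17]. A union bound over $2^d$ hypotheses then asks for $e^{\Theta(d)}$ examples, while the lower bound inherited from independent data is linear in $d$.

▷ **Q3.** *How many strongly mixing examples are needed to learn $2^d$ hypotheses?*

### 1.1 Our Contributions

We answer all three questions.

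▷ **No Rate of Uniform Convergence.** There is a class of VC dimension at most 2 on which uniform convergence can be arbitrarily slow, under any prescribed positive mixing rate (Theorem 3.1).

▷ **An Unlearnable VC Class.** There is a class of VC dimension at most 6 whose minimax error is $1/2$ for every sample size and every positive mixing rate (Theorem 3.2).

▷ **The Effective Sample Size.** For finite classes, and for VC classes under a known marginal, we give matching upper and lower bounds (Theorem 3.3). At fixed accuracy they yield the following sample sizes.

| Mixing rate | Union bound | Optimal sample size |
|---|---|---|
| $\exp(-m^\gamma)$, $0<\gamma<1$ | $O(d^{1/\gamma})$ | $\Theta(d^{1/\gamma})$ |
| $m^{-\nu}$, $\nu>0$ | $\exp(O(d))$ | $\exp(\Theta(\sqrt d))$ |
| $1/\log(m+1)$ | $\exp(\exp(O(d)))$ | $\exp(\Theta(d/\log d))$ |

**Technical Novelty.** Under strong mixing, any fixed bad hypothesis is quickly refuted. A counterexample must therefore supply a different misleading hypothesis for each sample, while keeping the whole collection simple.

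*Idea 1 (Trapping a Fast Walk).* A random walk on an expander of large girth decorrelates quickly, yet stays for a long time in a ball of negligible measure. These balls have VC dimension at most 2.

*Idea 2 (Tagging the Examples).* We attach tags to the vertices so that, for each ball and each vertex outside it, two concepts agree on the ball and disagree at that vertex. The tags make the concepts disjoint everywhere else, which keeps the VC dimension bounded.

*Idea 3 (A Gain at Every Scale).* For the upper bound we replace the union bound by a soft maximum. Its potential drops by order $\log(1/a(m))$ each time two blocks at distance $m$ are merged. A process built from random intervals shows that the sum of these gains cannot be improved.

### 1.2 Related Work

**Learning under $\beta$-Mixing.** Nobel and Dembo [ND93] transferred uniform laws of large numbers from independent to $\beta$-mixing data. Rates were obtained in [Yu94, KV02], a uniform central limit theorem for VC classes in [AY94], and Rademacher bounds in [MR08]. Learning from Markov chains is studied in [AV95, Gam03].

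**Learning under Strong Mixing.** Andrews and Pollard [AP94] assume bounds on bracketing numbers, and Vidyasagar [Vid05] treats a fixed marginal. Regularized estimators are analyzed in [MM96, SHS09, HS14], and a recent preprint [EP26] studies empirical processes at geometric rates. For a single function, Merlevède, Peligrad and Rio [MPR09, MPR11] proved Bernstein inequalities at geometric and stretched exponential rates. Their inequality gives the upper bound in the first row of the table, and we use their Cantor-like blocks.

**Learning under Ergodicity.** No classification rule is consistent for all ergodic processes [Nob99], although each VC class obeys a uniform law [AN10]. Theorem 3.1 shows that no positive strong mixing rate makes the latter result quantitative.

**Tools.** We use the Ramanujan graphs of [LPS88], the finitely dependent colorings of [HL16], and the vector covariance inequality of [DP82]. It is well known that balls in trees have small VC dimension; see [BT15] for more general graphs.

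## 2 Preliminaries

**Notation.** All processes are strictly stationary and indexed by $\mathbb Z$. We write $Pf=\mathbb Ef(Z_0)$ and $P_nf=\frac1n\sum_{t=1}^nf(Z_t)$, and we identify sets with their indicators. For $\sigma$-fields $\mathcal A,\mathcal A'$, put
$$\alpha(\mathcal A,\mathcal A')=\sup_{E\in\mathcal A,\,E'\in\mathcal A'}|\Pr(E\cap E')-\Pr(E)\Pr(E')|.$$
Let $\rho(\mathcal A,\mathcal A')$ be the supremum of the correlations between square-integrable variables measurable with respect to the two fields. For $\sigma(Z_t:t\le0)$ and $\sigma(Z_t:t\ge m)$, these quantities are denoted $\alpha(m)$ and $\rho(m)$.

**Definition 2.1 (Rate).** A *rate* is a nonincreasing sequence $a(1),a(2),\dots$ of positive numbers tending to zero. A process *has rate $a$* if $\alpha(m)\le a(m)$ for all $m\ge1$.

**Definition 2.2 (Learning).** A *learner* maps $(X_1,Y_1),\dots,(X_n,Y_n)$ to a binary classifier $\hat h$. It may be randomized and improper, and it may know the class and the rate. Its *error* is $\Pr(\hat h(X)\ne Y\mid\hat h)$, where $(X,Y)$ is an independent copy of $(X_0,Y_0)$. A process is *realizable* by $\mathcal H$ if $Y_t=h(X_t)$ for some $h\in\mathcal H$ and all $t$.

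We use the following standard facts.

**Fact 2.3** (see [Bra05], in particular Theorem 5.1).

1. $4\alpha(\mathcal A,\mathcal A')\le\rho(\mathcal A,\mathcal A')$.
2. If the fields $\mathcal A_i\vee\mathcal A_i'$, $i\ge1$, are independent, then
$$\alpha\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal A'_i\Big)\le\sum_i\alpha(\mathcal A_i,\mathcal A'_i),\qquad \rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal A'_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal A'_i).$$

**Fact 2.4.** Let $U$ and $U'$ be measurable with respect to $\mathcal A$ and $\mathcal A'$, and let $\alpha=\alpha(\mathcal A,\mathcal A')$.

1. If they take values in intervals of lengths $L$ and $L'$, then $|\operatorname{Cov}(U,U')|\le\alpha LL'$.
2. If they take values in a Euclidean unit ball, then $|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le8\alpha$.

The first part follows by integrating over level sets. The second is due to [DP82], up to the constant. To check it for finitely valued vectors, consider the matrix with entries $\Pr(U=u,U'=u')-\Pr(U=u)\Pr(U'=u')$. By the first part, its bilinear form is at most $4\alpha$ on sign vectors. Grothendieck's inequality, whose constant is below 2, gives the claim. The general case follows by approximation.

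**Fact 2.5** [LPS88]. For every prime $q\equiv1\pmod{20}$ there is a 6-regular Cayley graph with $q(q^2-1)/2$ vertices and girth at least $2\log_5q$. Its random walk has a simple eigenvalue 1, and all other eigenvalues have modulus at most $\lambda_0=\sqrt5/3$.

**Fact 2.6** [HL16]. There is a stationary random coloring of $\mathbb Z$ with four colors in which neighbors always receive different colors, and whose restrictions to sets at distance greater than 1 are independent.

## 3 Our Results and Technical Overview

### 3.1 No Rate of Uniform Convergence

Our first result answers Q1.

**Theorem 3.1.** *There is a class $\mathcal B$ of VC dimension at most 2 on a countable domain with the following property. For every rate $a$ and every sequence $\delta_n\to0$, some process with rate $a$ satisfies, almost surely,*
$$\sup_{B\in\mathcal B}|P_nB-PB|\ge\delta_n\quad\text{for all large }n.$$

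Thus (1) has no analogue for strong mixing. Taking $\delta_n=n^{-1/4}$ shows that the uniform central limit theorem for VC classes has no analogue either.

### 3.2 An Unlearnable VC Class

Our second result answers Q2.

**Theorem 3.2.** *There is a class $\mathcal H$ of VC dimension at most 6 on a countable domain with the following property. For every rate $a$, every $n$, every $\eta>0$ and every learner, there is a realizable process with rate $a$ on which the expected error after $n$ examples is at least $1/2-\eta$.*

The positivity of $a$ cannot be dropped from either theorem. If $\alpha(m)=0$ for some $m$, then examples spaced $m$ apart are independent and the classical theory applies. So a bound on the strong mixing coefficients makes all VC classes learnable *if and only if it forces exact independence at some finite distance*.

### 3.3 The Effective Sample Size

For a rate $a$, define
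$$w(m)=\max\{1,\log(1/a(m))\},\qquad \operatorname{eff}(n)=\sum_{m=1}^n\frac{w(m)}m .$$
Since $\alpha(m)\le1/4$ always, a process has rate $a$ exactly when $\alpha(m)\le e^{-w(m)}$ for all $m$. Call $a$ *regular* if there are $A\ge1$ and $\gamma\in(0,1)$ such that
$$w(m')\le A(m'/m)^\gamma\,w(m)\qquad\text{whenever }m\le m'.\tag{2}$$
All rates in the table are regular. Our third result answers Q3.

**Theorem 3.3.** *Let $a$ be a regular rate and let $\varepsilon\in(0,1/2)$. There are $c,C>0$, depending only on $a$ and $\varepsilon$, such that the following hold for all $n,d\ge1$.*

1. *Let $\mathcal F$ be a finite class of $[0,1]$-valued functions with $\operatorname{eff}(n)\ge C\log(2|\mathcal F|)$. Then $\mathbb E\max_{f\in\mathcal F}|P_nf-Pf|\le\varepsilon$ for every process with rate $a$.*
2. *Suppose $\operatorname{eff}(n)\ge Cd$. Then every class of at most $2^d$ classifiers has a learner whose expected error exceeds the best error in the class by at most $\varepsilon$, on every process with rate $a$. The same holds for every class of VC dimension $d$ if the learner is given the law of $X_0$.*
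3. *Suppose $\operatorname{eff}(n)\le cd$. Consider the $2^d$ coordinate functions on $\{0,1\}^{2^d}$, a class of VC dimension $d$. Every learner has expected error at least $1/2-2^{1-d/4}$ on some realizable process with rate $a$ in which $X_0$ is uniform.*

### 3.4 Technical Overview

**Warm-Up: Geometric Rates.** Take a graph from Fact 2.5, and let $r$ be about one eighth of its girth. Observe the random walk once every $\lfloor r/n\rfloor$ steps. The first $n$ observations lie in a ball of radius $r$, which contains a vanishing fraction of the vertices. Yet $\alpha(m)\le\lambda_0^{\lfloor r/n\rfloor m}$. This rules out a VC inequality at every geometric rate.

**Faster Rates.** To mix faster, we would like to restart the walk at bounded intervals. Visible restarts would reveal their schedule to both the past and the future. We therefore place independent vertices at well-spaced times and join them by random walk bridges. Locally this is almost indistinguishable from the original walk, while at long range it is exactly independent.

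**From Deviations to Learning.** The warm-up does not defeat every learner. Its marginal is known, so a learner can pass to a finite cover. We must hide the marginal together with the target. We index the possible worlds by one bit for each pair consisting of a ball and a vertex outside it. Flipping that bit preserves all examples in the ball and exchanges the labels at the vertex. It also renames every other example, so that different flips cannot be combined to shatter a large set.

**Finite Classes.** Give each hypothesis a weight exponential in its deviation on a block. If large deviations persist when two blocks are merged, then the two weight vectors overlap. By Fact 2.4, they overlap little more than independent copies would. Independent copies barely overlap, because each fixed hypothesis rarely deviates.

For the lower bound, each wrong hypothesis imitates the target during random intervals. We choose their lengths so that an interval reaching far into the past seldom reaches equally far into the future. This makes the maximal correlation small, and maximal correlation does not grow when independent hypotheses are added.

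## 4 Proofs

### 4.1 Proof of Theorem 3.1

We begin by specifying the class. Let $G$ be a graph from Fact 2.5 with $N$ vertices, and put $r=\lfloor(\operatorname{girth}(G)-2)/8\rfloor$. A *ball* is a set $B(o)=\{u:\operatorname{dist}(o,u)\le r\}$. The vertices within distance $4r$ of any vertex induce a tree. Together with Fact 2.5, this gives
$$5^{4r}\le N\le5^{12r+14},\qquad |B(o)|\le6^{r+1}.\tag{3}$$
Hence $r\to\infty$ and $|B(o)|/N\to0$ as $G$ grows. Let $\mathcal B$ consist of all balls of all these graphs, on the disjoint union of their vertex sets.

**Lemma 4.1.** *There are no three vertices such that each of them is omitted by some ball containing the other two. In particular, $\mathcal B$ has VC dimension at most 2.*

*Proof.* Suppose $x,y,z$ are such vertices. They lie in one graph, at pairwise distances at most $2r$. Let $x,y$ be a farthest pair, and let $B(o)$ contain $x,y$ but not $z$.

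The vertices $x,y,z,o$ lie within $2r$ of $x$, and their pairwise distances are at most $3r$. So all shortest paths between them stay within $4r$ of $x$, where the graph is a tree. The four-point condition for tree metrics gives
$$\operatorname{dist}(o,z)+\operatorname{dist}(x,y)\le\max\{\operatorname{dist}(o,x)+\operatorname{dist}(y,z),\ \operatorname{dist}(o,y)+\operatorname{dist}(x,z)\}.$$
The right side is at most $r+\operatorname{dist}(x,y)$. Thus $z\in B(o)$, a contradiction. ∎

The next lemma is a standard consequence of Fact 2.6; compare [HL16].

**Lemma 4.2.** *For every $M\ge1$ there are an integer $k\ge1$ and a stationary random set $\Gamma\subset\mathbb Z$ whose gaps lie in $[M+1,2M+1]$, such that $\Gamma\cap(-\infty,0]$ and $\Gamma\cap[k,\infty)$ are independent.*

*Proof.* For each $i\le M$ and each residue class modulo $i$, color that progression by an independent copy of the coloring in Fact 2.6. Each integer receives an $M$-tuple of colors. This coloring is stationary and has finite dependence range, and distinct integers at distance at most $M$ receive different tuples.

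Go through the $4^M$ tuples in a fixed order. At each stage, add to $\Gamma$ every integer with the current tuple that has no previously added integer within distance $M$. Points of $\Gamma$ are more than $M$ apart, and every integer is within $M$ of $\Gamma$. Membership of $t$ depends only on the colors within distance $M4^M$ of $t$, so $\Gamma$ has finite dependence range. ∎

**Lemma 4.3.** *Fix a rate $a$ and an integer $n$. Every sufficiently large $G$ carries a vertex-valued process $(V_t)$ with rate $a$ and uniform marginal such that $V_1,\dots,V_n\in B(V_1)$ almost surely.*

*Proof.* Put $M=100n$ and take $\Gamma,k$ from Lemma 4.2. These do not depend on $G$, and all limits below are as $G$ grows. Let $Q$ be the transition matrix of $\lfloor r/n\rfloor$ steps of the random walk. By (3) and $\lambda_0^6<1/5$, for $r\ge n$ we have
$$\sup_{s\ge M}\max_{x,y}|NQ^s(x,y)-1|\le N\lambda_0^{\lfloor r/n\rfloor M}\le5^{12r+14-16(r-n)}\longrightarrow0.\tag{4}$$

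Given $\Gamma$, place independent uniform vertices at the times in $\Gamma$. Fill each gap independently with a $Q$-walk conditioned on its two endpoints. These bridges exist for large $G$ by (4). The resulting process $V$ is stationary, and its marginal is uniform because $G$ is vertex-transitive. Each step moves distance at most $r/n$, so $V_1,\dots,V_n\in B(V_1)$. It remains to bound the mixing coefficients.

*Large gaps.* Let $m\ge k+4M$. The first point of $\Gamma$ in $[0,\infty)$ is at most $2M$, and its last point in $(-\infty,m]$ is at least $m-2M>2M$. So $(V_t)_{t\le0}$ and $(V_t)_{t\ge m}$ are independent given $\Gamma$. Their conditional laws depend only on $\Gamma\cap(-\infty,2M]$ and $\Gamma\cap[m-2M,\infty)$, respectively. These two sets are independent, so $\alpha(m)=0$.

*Small gaps.* We show that $\alpha(1)\to0$. Put $L=k+M$. Let $t_-$ be the last point of $\Gamma$ in $(-\infty,-L]$, and let $t_+$ be its first point in $[L,\infty)$. Define a sequence $V'$ that equals $V$ outside the interval $(t_-,t_+)$. Inside, draw $(V'_0,V'_1)$ as an independent stationary $Q$-step. Then join $V_{t_-}$ to $V'_0$, and $V'_1$ to $V_{t_+}$, by independent bridges.

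Condition on $\Gamma$. Relative to the stationary $Q$-walk on $[t_-,t_+]$, the law of $V$ on this interval has density
$$\prod_{(s,t)}\frac1{NQ^{t-s}(v_s,v_t)},$$
where $(s,t)$ ranges over consecutive points of $\Gamma\cap[t_-,t_+]$. The law of $V'$ has a density of the same form, with the two pairs $(t_-,0)$ and $(1,t_+)$. Every pair has $t-s\ge M$, and there are at most $2L+4M$ factors. By (4), both densities tend to 1 uniformly. The conditional law of the rest of the sequence, given this segment, is the same for $V$ and $V'$. Hence the total variation distance $\Delta$ between the laws of $V$ and $V'$ tends to zero.

The objects $(t_-,(V_t)_{t\le t_-})$ and $(t_+,(V_t)_{t\ge t_+})$ are independent by the argument used for large gaps, since $2L\ge k$. The sequence $(V'_t)_{t\le0}$ is a function of the first object, of $V'_0$, and of fresh randomness. Likewise $(V'_t)_{t\ge1}$ is a function of the second object, of $V'_1$, and of separate fresh randomness. By Fact 2.3, their maximal correlation is at most that of $V'_0$ and $V'_1$, which is at most $\lambda_0^{\lfloor r/n\rfloor}$. Therefore $V$ satisfies
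$$\alpha(1)\le\tfrac14\lambda_0^{\lfloor r/n\rfloor}+3\Delta\longrightarrow0.$$
For large $G$ and every $m<k+4M$, we obtain $\alpha(m)\le\alpha(1)\le a(k+4M)\le a(m)$. ∎

*Proof of Theorem 3.1.* Choose $n_0<n_1<\cdots$ so that, for each $i\ge1$, we have $n_{i-1}\ge8^i$ and $\delta_n\le2^{-i-2}$ for all $n>n_{i-1}$. Apply Lemma 4.3 with rate $2^{-i}a$ and horizon $n_i$. This gives processes $V^{(i)}$, which we take to be independent, on distinct graphs whose balls contain at most half of the vertices.

Independently, let $J_t$ be i.i.d. with $\Pr(J_t=i)=2^{-i}$, and put $Z_t=V_t^{(J_t)}$. By Fact 2.3, $Z$ has rate $a$.

Suppose $n_{i-1}<n\le n_i$, and let $B=B(V^{(i)}_1)$. Then $PB\le2^{-i-1}$, while $P_nB$ is the fraction of times $t\le n$ with $J_t=i$. By Hoeffding's inequality, this fraction is at least $\frac34 2^{-i}$ except with probability at most
$$\exp(-n4^{-i}/8)\le\exp(-n^{1/3}/8).$$
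These probabilities are summable in $n$. So almost surely $P_nB-PB\ge2^{-i-2}\ge\delta_n$ for all large $n$. ∎

### 4.2 Proof of Theorem 3.2

**The Class.** For each graph $G$ of Section 4.1 and each of its vertices $u$, define
$$I=\{(o,v):v\notin B(o)\},\qquad I_u=\{(o,v)\in I:u\notin B(o)\cup\{v\}\}.$$
For $\theta\in\{0,1\}^I$ and $y\in\{0,1\}$, put
$$\pi_\theta(u)=\bigoplus_{o:\,(o,u)\in I}\theta_{o,u},\qquad x_\theta(u,y)=\big(u,\ y\oplus\pi_\theta(u),\ \theta|_{I_u}\big).$$
The domain consists of all these triples, over all graphs. Let $h_\theta$ be the indicator of $\{x_\theta(u,1):u\in G\}$, so that $h_\theta(x_\theta(u,y))=y$. The class $\mathcal H$ consists of all $h_\theta$, over all graphs.

**The VC Dimension.** Suppose that seven points are shattered. Some $h_\theta$ contains all of them, so they are $x_\theta(u_i,1)$ for distinct vertices $u_1,\dots,u_7$ of one graph. For each $i$, some concept contains all of them except the $i$-th. It comes from the same graph, so we may call it $h_{\theta^i}$. Thus
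$$x_{\theta^i}(u_j,1)=x_\theta(u_j,1)\quad\text{if and only if}\quad j\ne i.$$

The triple $x_\theta(u,1)$ depends only on coordinates $(o,v)$ with $u\notin B(o)$. Hence $\theta^i$ and $\theta$ differ at some coordinate $(o_i,v_i)$ with $u_i\notin B(o_i)$. For $j\ne i$ they agree on $I_{u_j}$, so $u_j\in B(o_i)\cup\{v_i\}$.

Join distinct indices $i,j$ whenever $v_i=u_j$. Each index creates at most one edge, so every subgraph has at most as many edges as vertices. Every nonempty subgraph therefore has a vertex of degree at most 2, and the graph is 3-colorable. Some three of the seven indices are thus pairwise nonadjacent. For each index $i$ among these three, $B(o_i)$ omits $u_i$ and contains the other two vertices. This contradicts Lemma 4.1.

**The Lower Bound.** Take $G$ and $(V_t)$ from Lemma 4.3, with $|B(o)|/N\le\eta$. Let $Y_t$ be independent fair bits, and put $X_t=x_\theta(V_t,Y_t)$. For each fixed $\theta$, the process $(X_t,Y_t)$ is realized by $h_\theta$, and it has rate $a$ by Fact 2.3. A test example is $(x_\theta(V,Y),Y)$, with $V$ and $Y$ uniform and independent of everything else.

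Now draw $\theta$ uniformly. Condition on $V_1,\dots,V_n$, on $Y_1,\dots,Y_n$, on $V$, and on the learner's coins. If $V\notin B(V_1)$, consider the map that flips both $\theta_{V_1,V}$ and $Y$. It preserves the uniform law of $(\theta,Y)$, and it has two further properties.

▷ It fixes every training example. Indeed, $V_t\in B(V_1)$, so $X_t$ does not depend on the flipped coordinate.

▷ It fixes the test point. Indeed, $(V_1,V)\notin I_V$, and $Y$ and $\pi_\theta(V)$ both change.

So the prediction is unchanged while the test label is reversed, and the conditional probability of error is exactly $1/2$. Since $\Pr(V\in B(V_1))\le\eta$, the expected error averaged over $\theta$ is at least $(1-\eta)/2$. Some fixed $\theta$ attains this bound. ∎

### 4.3 Proof of Theorem 3.3: The Upper Bounds

Put $\delta=\varepsilon/2$. Constants in this subsection depend only on $a$ and $\delta$. Choose $b>2$ with $b^\gamma<2$, and set $g_j=\lceil b^j\rceil$ and $w_j=w(g_j)$. Then $w_j\to\infty$, and (2) gives
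$$w_j\le2A\,2^{j-i}w_i\quad(i\le j),\qquad 2^{-j}w_j\to0.\tag{5}$$
Following [MPR09], we use Cantor-like blocks:
$$W_0=\{0\},\qquad W_{j+1}=W_j\cup(W_j+\max W_j+g_j).$$
Thus $|W_j|=2^j$ and $\max W_j=O(b^j)$. The two halves of $W_{j+1}$ are at distance $g_j$, so their $\alpha$-dependence is at most $e^{-w_j}$. Write
$$D_j(f)=2^{-j}\sum_{t\in W_j}\big(f(Z_t)-Pf\big).$$
Let $D'_j(f)$ be the same average over the second half of $W_{j+1}$, so that $D_{j+1}=(D_j+D'_j)/2$.

**Lemma 4.4.** *Let $\tau=\delta/(192A)$. There is a constant $j_0$ such that, for all $j\ge j_0$ and every $[0,1]$-valued $f$,*
$$\Pr(D_j(f)\ge\delta/4)\le e^{-2\tau w_j}.$$

*Proof.* Fix $j$. For $i\le j$, let $x_i=2^{i-j}w_j/(12A)$ and $\varphi_i=\mathbb E\,e^{x_iD_i(f)}$. By (5), $x_i\le w_i/6$, and by Jensen's inequality, $\varphi_i\ge1$.

The variable $e^{x_iD_i(f)}$ takes values in an interval of length at most $x_ie^{x_i}$. Since $x_{i+1}D_{i+1}=x_iD_i+x_iD'_i$, Fact 2.4 gives
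$$\varphi_{i+1}\le\varphi_i^2+x_i^2e^{2x_i-w_i}\le\varphi_i^2\big(1+x_i^2e^{-x_i}e^{-w_i/2}\big).$$
Hoeffding's lemma gives $\log\varphi_0\le x_0^2/8$. Taking logarithms, dividing by $x_{i+1}=2x_i$ and summing, we obtain
$$\frac{\log\varphi_j}{x_j}\le\frac{x_0}8+\frac12\sum_{i<j}x_ie^{-x_i}e^{-w_i/2}.$$

The $x_i$ double at each step and $xe^{-x}\le\min\{x,1/x\}$, so $\sum_ix_ie^{-x_i}\le4$. For any fixed $i_0$, the sum in the last display is therefore at most $2^{i_0}x_0+4e^{-w_{i_0}/2}$. By (5), $x_0\to0$ as $j\to\infty$. Choosing first $i_0$ and then $j_0$ large gives $\log\varphi_j\le\delta x_j/8$ for all $j\ge j_0$. Markov's inequality now bounds the probability by $e^{-\delta x_j/8}=e^{-2\tau w_j}$. ∎

Enlarge $j_0$ so that $10e^{-\tau w_{j_0}/2}\le\delta/4$. The next lemma is the step that improves on the union bound.

**Lemma 4.5.** *Let $H=\log(2|\mathcal F|)$. There is a constant $C_1$ such that, for every $J$,*
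$$\mathbb E\max_{f\in\mathcal F}|D_J(f)|>\delta\quad\Longrightarrow\quad\sum_{j\le J}w_j\le C_1H.$$

*Proof.* Since $H\ge\log2$, we may assume $J\ge j_0$. Close $\mathcal F$ under $f\mapsto1-f$. It then has at most $e^H$ members, and $M_j=\max_fD_j(f)\in[0,1]$ is the largest absolute deviation. By convexity and stationarity, $\mathbb EM_j$ is nonincreasing. Hence $\mathbb EM_j>\delta$ for $j\le J$, and the event $E_j=\{M_j\ge\delta/2\}$ has probability at least $\delta/2$.

If $\tau w_J\ge H$, then Lemma 4.4 and a union bound give $\mathbb EM_J\le\delta/4+e^{-\tau w_J}\le\delta/2$, a contradiction. So $\tau w_J<H$.

Put $\lambda=12H/\delta$, and define
$$\Phi_j=\mathbb E\log\sum_fe^{\lambda D_j(f)},\qquad p_j(f)=\frac{e^{\lambda D_j(f)}}{\sum_{f'}e^{\lambda D_j(f')}}.$$
Define $p'_j$ in the same way from $D'_j$, and let $R_j=\sum_f\sqrt{p_j(f)p'_j(f)}\in(0,1]$. The relation $D_{j+1}=(D_j+D'_j)/2$ and stationarity give
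$$\Phi_{j+1}=\Phi_j+\mathbb E\log R_j.$$
Also $\Phi_0\le\log|\mathcal F|+\lambda$, and $\Phi_J\ge\log|\mathcal F|$ by Jensen's inequality. Therefore
$$\sum_{j<J}\mathbb E[-\log R_j]\le\lambda.\tag{6}$$

Fix $j_0\le j<J$, and define the vector $U(f)=\sqrt{p_j(f)}\,\mathbf 1\{D_j(f)\ge\delta/4\}$. On $E_j$, the functions with $D_j(f)<\delta/4$ have total $p_j$-weight at most $e^{H-\lambda\delta/4}=e^{-2H}$. By Cauchy–Schwarz and $\tau w_j<H$,
$$R_j\mathbf 1_{E_j}\le\Big\langle U,\sqrt{p'_j}\Big\rangle+e^{-\tau w_j}.$$
Cauchy–Schwarz and Lemma 4.4 also give
$$\|\mathbb EU\|^2\le\sum_f\mathbb E[p_j(f)]\,\Pr(D_j(f)\ge\delta/4)\le e^{-2\tau w_j}.$$
The vectors $U$ and $\sqrt{p'_j}$ lie in the unit ball and depend on different halves of $W_{j+1}$. By Fact 2.4,
$$\mathbb E[R_j\mathbf 1_{E_j}]\le\|\mathbb EU\|+8e^{-w_j}+e^{-\tau w_j}\le10e^{-\tau w_j}.$$

By Markov's inequality, the event $E_j\cap\{R_j>e^{-\tau w_j/2}\}$ has probability at most $\delta/4$. Hence $R_j\le e^{-\tau w_j/2}$ with probability at least $\delta/4$, and
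$$\mathbb E[-\log R_j]\ge\delta\tau w_j/8.$$
All terms in (6) are nonnegative, so $\sum_{j_0\le j<J}w_j\le96H/(\tau\delta^2)$. Finally, $w_J<H/\tau$, and the terms with $j<j_0$ sum to a constant. ∎

*Proof of part 1.* Let $J$ be the largest index with $\max W_J\le\delta n$. Then $n=O(g_J)$. The terms of $\operatorname{eff}(n)$ with $g_{j-1}<m\le g_j$ sum to $O(w_j)$. By (2), those with $g_J<m\le n$ sum to $O(w_J)$. So $\operatorname{eff}(n)\le C_2\sum_{j\le J}w_j$ for a constant $C_2$. If $C>C_1C_2$, Lemma 4.5 gives $\mathbb E\max_f|D_J(f)|\le\delta$.

Average $D_J(f)$ over the translates $W_J+1,\dots,W_J+n$. The result differs from $P_nf-Pf$ by at most $(\max W_J)/n\le\delta$. By convexity and stationarity, $\mathbb E\max_f|P_nf-Pf|\le2\delta=\varepsilon$. ∎

*Proof of part 2.* For a finite class, apply part 1 with accuracy $\varepsilon/4$ to the functions $\mathbf 1\{h(x)\ne y\}$. Empirical risk minimization then has expected excess error at most $\varepsilon/2$.

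A class of VC dimension $d$ has, under any given marginal, an $\varepsilon/2$-cover in $L^1$ with at most $e(d+1)(4e/\varepsilon)^d$ members [Hau95]. Run empirical risk minimization on this cover. Enlarging $C$ proves both claims. ∎

### 4.4 Proof of Theorem 3.3: The Lower Bound

We first bound the maximal correlation between the row sums and column sums of a Poisson array.

**Lemma 4.6.** *Let $N_{st}$, for $s,t\ge0$, be independent Poisson variables with means $\kappa_{st}$, where $\kappa_{00}=0$ and $\sum_{s,t}\kappa_{st}\le1$. Write $\kappa_{s\cdot}$ and $\kappa_{\cdot t}$ for the row and column totals, assumed positive for $s,t\ge1$. Let $\sigma$ be the operator norm of*
$$\big(\kappa_{st}/\sqrt{\kappa_{s\cdot}\kappa_{\cdot t}}\big)_{s,t\ge1}.$$
*Then the maximal correlation between $(\sum_tN_{st})_{s\ge1}$ and $(\sum_sN_{st})_{t\ge1}$ is at most $\sigma$.*

*Proof.* For $k\ge2$, let $(S,T)$ equal $(s,t)\ne(0,0)$ with probability $\kappa_{st}/k$, and let it equal $(0,0)$ otherwise. Consider functions $u(S)$ and $v(T)$, shifted so that $u(0)=v(0)=0$. Then
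$$|\mathbb Euv|\le\sigma\|u\|_2\|v\|_2,\qquad|\mathbb Eu|\le k^{-1/2}\|u\|_2,\qquad|\mathbb Ev|\le k^{-1/2}\|v\|_2.$$
So the maximal correlation of $S$ and $T$ is at most $(\sigma+1/k)/(1-1/k)$.

By Fact 2.3, the same bound holds for $k$ independent copies, and hence for their row and column counts. As $k\to\infty$, the counts of the pairs other than $(0,0)$ converge in total variation to the Poisson array. The covariance bound passes to the limit for bounded functions, and these are dense in $L^2$. ∎

**Lemma 4.7.** *There are a constant $K$ and a process $(\xi_t)$ of fair bits such that, for all $m,n\ge1$,*
$$\rho(m)\le\pi e^{-w(m)},\qquad\Pr(\xi_1=\dots=\xi_n=0)\ge\tfrac18e^{-K\operatorname{eff}(n)}.$$

*Proof.* Choose $K\ge2$ so large that $Kx\,e^{-Kx/(12A)}\le e^{-x}$ for all $x\ge1$. With $\operatorname{eff}(0)=0$, put
$$F(\ell)=\tfrac14e^{-K\operatorname{eff}(\ell-1)},\qquad\kappa(\ell)=F(\ell)-F(\ell+1)\le\frac{Kw(\ell)}{\ell}F(\ell).$$
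Since $w\ge1$, we have $F(\ell)\le\ell^{-2}/4$, and so $\sum_\ell F(\ell)\le1/2$.

For every interval of $\ell$ consecutive integers, independently take a Poisson number of copies with mean $\kappa(\ell)$. The number of intervals covering a given time is Poisson with mean $\sum_\ell\ell\kappa(\ell)=\sum_\ell F(\ell)$. So a time is uncovered with some probability $p\ge1/2$.

Set $\xi_t=0$ at covered times. At uncovered times, independently set $\xi_t=1$ with probability $1/(2p)$ and $\xi_t=0$ otherwise. Each $\xi_t$ is then a fair bit. With probability $1-e^{-F(n)}\ge F(n)/2$, some interval starts at 1 and has length at least $n$. This proves the second claim.

For the first claim, classify the intervals that contain $0$ or $m$ by a pair $(s,t)$. If the interval contains $0$, let $s$ be its number of points in $(-\infty,0]$; otherwise let $s=0$. If it contains $m$, let $t$ be its number of points in $[m,\infty)$; otherwise let $t=0$. The counts form an array as in Lemma 4.6. For $s,t\ge1$ and $\ell=s+t+m-1$,
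$$\kappa_{st}=\kappa(\ell),\qquad\kappa_{s\cdot}=F(s),\qquad\kappa_{\cdot t}=F(t).$$

We have $\min\{s,t\}\le\lfloor\ell/2\rfloor$. By (2), $w(i)\ge w(\ell)/(3A)$ for $\lfloor\ell/2\rfloor\le i<\ell$, and so the sum of $w(i)/i$ over this range is at least $w(\ell)/(6A)$. It follows that
$$\frac{\kappa(\ell)}{\sqrt{F(s)F(t)}}\le\frac{Kw(\ell)}\ell\,e^{-Kw(\ell)/(12A)}\le\frac{e^{-w(\ell)}}\ell\le\frac{e^{-w(m)}}{s+t}.$$
By Hilbert's inequality, the matrix $(1/(s+t))_{s,t\ge1}$ has norm at most $\pi$. Hence $\sigma\le\pi e^{-w(m)}$.

The past $(\xi_t)_{t\le0}$ is determined by the row sums with $s\ge1$, the intervals inside $(-\infty,-1]$, and the past coins. The future $(\xi_t)_{t\ge m}$ is determined by the column sums with $t\ge1$, the intervals inside $[m+1,\infty)$, and the future coins. These additional ingredients are independent of each other and of the array. Fact 2.3 and Lemma 4.6 give $\rho(m)\le\sigma$. ∎

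*Proof of part 3.* Let $D=2^d$. Take independent copies $\xi^{(1)},\dots,\xi^{(D)}$ of the process in Lemma 4.7, and independent fair bits $Y_t$. For the target coordinate $i$, define
$$X_t(i)=Y_t,\qquad X_t(k)=Y_t\oplus\xi^{(k)}_t\quad(k\ne i).$$
This process is realizable, and $X_t$ is uniform on $\{0,1\}^D$. By Fact 2.3, it satisfies $\alpha(m)\le\frac\pi4e^{-w(m)}\le a(m)$.

Draw $i$ uniformly, and put $q=\Pr(\xi_1=\dots=\xi_n=0)$. The sample is equivalent to the labels together with the $D$ rows $(X_t(k)\oplus Y_t)_{1\le t\le n}$. Let $T$ be the set of indices of all-zero rows. The likelihood of the sample vanishes for $i\notin T$ and takes the same value for all $i\in T$. So the posterior of $i$ is uniform on $T$. Moreover, $|T|-1$ is binomial with parameters $D-1$ and $q$, which gives $\mathbb E[1/|T|]\le1/(Dq)$.

The test point $X$ is uniform and independent of both $i$ and the sample. Given the sample and $X$, the test label equals 1 with probability $|T|^{-1}\sum_{k\in T}X(k)$. Every learner therefore has average error at least
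$$\frac12-\mathbb E\bigg|\frac1{|T|}\sum_{k\in T}X(k)-\frac12\bigg|\ \ge\ \frac12-\frac12\sqrt{\mathbb E\frac1{|T|}}\ \ge\ \frac12-\frac1{2\sqrt{Dq}}.$$
Take $c=(\log2)/(2K)$. If $\operatorname{eff}(n)\le cd$, then $Dq\ge2^{d/2}/8$, and the average error is at least $1/2-2^{1-d/4}$. Some fixed $i$ attains this bound. ∎

## 5 Concluding Remarks

The distinction between $\alpha$-mixing and $\beta$-mixing changes what can be learned. Under $\beta$-mixing, the VC dimension characterizes learnability at every rate. Under strong mixing it does so at no positive rate, and even finite classes can require a number of examples that is superpolynomial in $\log|\mathcal H|$.

The main remaining problem is to characterize the classes that are learnable under strong mixing with an unknown marginal. We have not optimized the constant 6 in Theorem 3.2 or the dependence on $\varepsilon$ in Theorem 3.3. The latter theorem also excludes geometric rates, where [MPR09] already gives a sample size linear in $d$ up to logarithmic factors.

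## A Further Results

### A.1 Two Learners Cannot Be Combined

With independent data, a validation set selects the better of two learners. Under strong mixing no procedure can do this with a sample size that depends only on the rate and the accuracy.

**Proposition A.1.** *For every rate $a$, every $n$ and every $\eta>0$, there are two families of realizable processes with rate $a$ such that:*

▷ *each family has a learner with expected error at most $\eta$ from two examples;*

▷ *every learner using $n$ examples has expected error at least $1/2-\eta$ on some process in their union.*

*Proof.* Use the construction of Section 4.2 with rate $\min\{a,\eta/16\}$, and split the processes according to the parity of $\theta$. The second claim was proved there.

Fact 2.4, applied to the standard basis vectors indexed by $V_1$ and $V_2$, gives $\Pr(V_1=V_2)\le1/N+\eta/2$. The test vertex $V$ is within distance $2r$ of $V_1$ or $V_2$ with probability at most $2\cdot6^{2r+1}/N$. By (3), these probabilities sum to at most $\eta$ for large $G$.

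Suppose neither event occurs. Then every coordinate $\theta_{o,v}$ with $v\ne V$ appears in the third entry of $X_1$, of $X_2$, or of the test point. Otherwise $V_1,V_2,V\in B(o)\cup\{v\}$, which puts $V$ and one of $V_1,V_2$ in the same ball. A learner that knows the parity of $\theta$ can therefore compute $\pi_\theta(V)$. It then reads the label from the second entry of the test point. ∎

### A.2 A Spectral Gap Does Not Suffice

In Section 4.2, replace $(V_t)$ by the ordinary stationary random walk on $G$. The examples then form a reversible Markov chain on $2N$ points of the domain, with uniform stationary law and all nontrivial eigenvalues of modulus at most $\sqrt5/3$. The first $r$ vertices lie in $B(V_1)$, so the lower bound applies unchanged for $n\le r$. By (3), $r=\Omega(\log N)$. Thus, for a class of VC dimension at most 6 and chains with a constant spectral gap, every learner needs $\Omega(\log N)$ examples to beat guessing by a constant margin.
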